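# Estimating Hierarchical Tiles in 0–1 Data without Knowing the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\times n$ matrices of independent bits whose probabilities are given by a hierarchy of $k$ tiles. The tiles are geometric in some unknown ordering of the rows and columns. Nothing is assumed about their sizes, shapes, depth or contrasts. Our main result is a polynomial-time algorithm that, given $k$, estimates the probabilities with total squared error $\tilde O(n^{3/2}+n\sqrt k)$. Under the planted clique conjecture, we deduce that for $2\le k\le n$ the best error attainable in polynomial time is $\min(kn,n^{3/2})$, up to an arbitrarily small power of $n$. In this sense $n$ tiles are no harder than $\sqrt n$ tiles. Truncated singular value decomposition can have error $\Omega(n^{5/3})$ on $n$ tiles, whatever rank is kept. The algorithm returns a matrix of probabilities, not an ordering or a tiling.

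## 1 Introduction

A 0–1 data set can often be summarized by rectangles of roughly constant density, with smaller rectangles recording the exceptions. Gionis, Mannila and Seppänen [10] turned this idea into a probabilistic model, the *hierarchical tile*. If the rows and columns are ordered so that all rectangles are contiguous, dynamic programming estimates the model almost optimally [5]. Usually, however, no such order is given.

The proposal of [10] is to sort the data by an eigenvector first. Their theorem supports this when every class of identically distributed rows contains a constant fraction of all rows, and the classes are separated by a similarity gap linear in $n$. General hierarchies are very different. With $n$ tiles, one can make $\Omega(n/\log n)$ rows differ pairwise in a constant fraction of their cells, and do the same to the columns. Rows that are adjacent in the hidden order then need not look alike. We ask how accurately an arbitrary hierarchy can be learned in polynomial time when its order is hidden.

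There are two benchmarks for the total squared error. Exhaustive search over orderings and tilings gives $O((n+k)\log n)$. The spectral estimate, which uses only that the model has rank at most $k$, gives $O(kn)$. We prove the following.

- A deterministic polynomial-time algorithm, given $k$, has error $O((n^{3/2}+n\sqrt k)\log^6n)$ with high probability. It tolerates deviations from the model, and the bound improves for sparse data (Theorem 1).
- Under the planted clique conjecture, for $k\ge2$ no polynomial-time algorithm improves on $\min(kn,n^{3/2})$ by a power of $n$ (Theorem 2). This determines the optimal exponent for all $2\le k\le n$.
- For $k=n$, spectral truncation can have error $\Omega(n^{5/3})$ at every rank (Proposition 1).
- If only random cells are revealed, $\tilde O(k+n^{3/2})$ of them suffice for vanishing mean squared error. For $n^{3/2}\le k\le n^2$ this is optimal up to logarithms, even among algorithms that are told the order (Corollary 1).

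The method rests on one observation. If rows that are close in the hidden order are averaged, the part of the model that is lost has small nuclear norm. This property does not refer to the column order, so a suitable averaging of the rows can be sought over a convex set. We find coarser and coarser averagings of the rows and of the columns in turn. Each is fitted through those already found, which have removed enough noise to make the fit possible.

Section 2 states the problem, and Section 3 gives the algorithm and its analysis. Section 4 contains the lower bounds. We discuss earlier work in Section 5 and conclude in Section 6.

## 2 Problem Description

**Rectangles and tiles.** We use the model of [10]. A *rectangle* is a product $R\times C$ of a set of rows and a set of columns. Given orderings of the rows and columns, it is *geometric* if $R$ and $C$ are both intervals. A *hierarchical tile* is a rooted tree of rectangles, each carrying a probability. The root is the whole matrix, and the children of a node are disjoint subrectangles of it. The tile defines a matrix $Q$, in which each cell has the probability of the deepest rectangle containing it.

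We call the tile *orderable* if some pair of orderings makes all its rectangles geometric. Let $\mathcal T_k(p)$ be the set of $n\times n$ matrices defined by orderable tiles with at most $k$ rectangles and all probabilities at most $p$. This set is closed under transposition. Taking differences between each probability and that of its parent, we can write any $Q\in\mathcal T_k(p)$ as

$$Q=\sum_{t\le k}c_t\,\mathbf 1_{R_t}\mathbf 1_{C_t}^T,\qquad |c_t|\le p, \tag{1}$$

where $R_t$ and $C_t$ are intervals in the hidden orders.

**Notation.** We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. The $j$-th largest singular value is $\sigma_j$, and $J$ is the all-ones matrix. The logarithm $\log$ is binary, and $\tilde O$ hides powers of $\log n$. All implied constants are absolute, and $n$ is assumed larger than an absolute constant.

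**Tile estimation problem.** The data matrix $A$ has independent 0–1 entries with means $P$, and $N=A-P$ is the noise. We are given $A$, a number $k$, and an upper bound $p\in(0,1]$ on the entries of $P$. One may always take $p=1$. The task is to output $X$ with small *error* $\|X-P\|_F^2$ whenever $P$ is in, or near, $\mathcal T_k(p)$. Rectangular data can be covered by square submatrices, since restricting an orderable tile to a submatrix does not increase its size.

**Error and likelihood.** Suppose the entries of $P$ and $X$ lie in $[\gamma,1-\gamma]$. On fresh data, the expected natural log-likelihood of $X$ then falls short of that of $P$ by at most $\|X-P\|_F^2/(\gamma(1-\gamma))$. This is the usual bound of relative entropy by $\chi^2$-divergence.

**Two benchmarks.** With probabilities rounded to multiples of $1/n$, there are $n^{O(n+k)}$ orderable tiles. Least squares over this finite family has error $O((n+k)\log n)$, but enumerating it takes exponential time.

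Now let $A_r$ be the singular value decomposition of $A$ truncated at rank $r$. By (1), any $P\in\mathcal T_k(1)$ has rank at most $k$. So $A_k-P$ has rank at most $2k$ and spectral norm at most $2\|N\|$. The standard bound $\mathbb E\|N\|^2=O(n)$ gives

$$\mathbb E\|A_k-P\|_F^2=O(kn). \tag{2}$$

## 3 Algorithms

If $p<n^{-1/2}$, the zero matrix has error at most $p^2n^2\le pn^{3/2}$, which is within the bound we are aiming for. So in Sections 3.1–3.3 we assume $p\ge n^{-1/2}$.

### 3.1 Soft Groupings

For an integer $1\le g\le n$, let $\mathcal W_g$ be the set of doubly stochastic matrices whose entries are at most $1/g$. We view such a matrix as a soft partition into groups of size at least $g$. The sets $\mathcal W_g$ are convex, closed under transposition, and decreasing in $g$, and $\mathcal W_n=\{J/n\}$. A product of doubly stochastic matrices lies in $\mathcal W_g$ if one of its factors does.

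Put

$$\rho_g=9p\sqrt{kgn}\,(1+\ln n),\qquad \mathcal L_g=\{L:\ \|L\|_*\le\rho_g,\ \|L\|_F\le pn\}.$$

The following lemma is the only place where the tiles are used.

**Lemma 1.** *For every $Q\in\mathcal T_k(p)$ and every $g$, there is an orthogonal projection $\Pi\in\mathcal W_g$ with $Q-\Pi Q\in\mathcal L_g$.*

*Proof.* Arrange the matrix in its hidden orders. Cut $\{1,\dots,n\}$ into $\lfloor n/g\rfloor$ intervals with sizes in $[g,2g)$, and let $\Pi_g$ average within them. This is an orthogonal projection in $\mathcal W_g$. The entries of $M=Q-\Pi_gQ$ lie in $[-p,p]$, so $\|M\|_F\le pn$.

For an interval $R$, the vector $\mathbf 1_R-\Pi_g\mathbf 1_R$ vanishes outside two groups. On a group of size $s$ with $a$ elements in $R$, its $\ell_1$ norm is $2a(s-a)/s\le s/2$. Its total $\ell_1$ norm is therefore at most $2g$.

Let $1\le h\le n$ be an integer. By (1), the absolute values of the entries of $M-M\Pi_h$ sum to at most $4pkgh$. Each is at most $2p$, so

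$$\|M-M\Pi_h\|_F^2\le 8p^2kgh,\qquad \operatorname{rank}(M\Pi_h)\le n/h.$$

For $j\ge2$ take $r=\lfloor j/2\rfloor$ and $h=\lceil n/r\rceil\le 2n/r$. The Eckart–Young theorem gives $(j-r)\sigma_j(M)^2\le16p^2kgn/r$. Since $r(j-r)\ge2j^2/9$, we get

$$\sigma_j(M)\le 9p\sqrt{kgn}/j.$$

This also holds for $j=1$, because (1) gives $\|M\|_F^2\le p\cdot 2pkgn$. Summing over $j$ shows $\|M\|_*\le\rho_g$. ∎

### 3.2 Noise

Our groupings will depend on the data, so we need noise bounds that hold for all of them at once. Besides the scalar inequalities of Hoeffding and Bernstein, we use two known results.

- *Matrix Bernstein inequality* [20, Theorem 6.1.1]. Let $Y_i$ be independent $n\times n$ random matrices with mean zero and $\|Y_i\|\le r$. If $\sum\mathbb EY_iY_i^T$ and $\sum\mathbb EY_i^TY_i$ have norm at most $v$, then $\mathbb E\|\sum Y_i\|\le\sqrt{2v\ln 2n}+\frac r3\ln 2n$.
- *Talagrand's inequality* [18]. If $A$ has independent 0–1 entries and $\mathcal C$ is a closed convex set, then $\Pr[A\in\mathcal C]\cdot\Pr[\operatorname{dist}(A,\mathcal C)\ge t]\le e^{-t^2/4}$, where the distance is Euclidean.

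Let $\mathcal S_g\supseteq\mathcal W_g$ consist of the matrices with entries in $[0,1/g]$ and all row and column sums at most 1. Let $\lambda$ be a sufficiently large constant times $\log^2n$.

**Lemma 2.** *With probability at least $1-e^{-2n}$, for all $g$, all $U,V\in\mathcal S_g$ and all matrices $L$,*

$$|\langle UNV,L\rangle|\le\lambda\Big(\sqrt{pn/g}\,\|L\|_*+\sqrt n\,\|L\|_F\Big).$$

*Proof.* We first treat a finite family. Let $\ell=\lceil3\ln n\rceil$. Let $\mathcal Z_g$ be the set of 0–1 matrices with at most $g$ ones in each row and at most $\ell$ in each column. Then $|\mathcal Z_g|\le(n+1)^{\ell n}$.

Fix $Z,Z'\in\mathcal Z_g$, and put $B=Z/\sqrt{g\ell}$ and $B'=Z'/\sqrt{g\ell}$. These have spectral norm at most 1, and their columns $b_i$ and $b_j'$ have squared length at most $1/g$. Apply the matrix Bernstein inequality to

$$BNB'^T=\sum_{i,j}N_{ij}\,b_i\,b_j'^T.$$

We may take $r=1/g$, and $v=pn/g$ because $\mathbb EN_{ij}^2\le p$. As $pn\ge1$, the expected norm is at most $2\sqrt{pn/g}\,\ln2n$. Hence the convex set

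$$\mathcal C=\{Y:\ \|B(Y-P)B'^T\|\le4\sqrt{pn/g}\,\ln 2n\}$$

contains $A$ with probability at least $1/2$.

By Talagrand's inequality, $A$ is within distance $t$ of $\mathcal C$ except with probability $2e^{-t^2/4}$. In that case $BNB'^T$ is the sum of a matrix of spectral norm at most $4\sqrt{pn/g}\,\ln2n$ and a matrix of Frobenius norm at most $t$. A suitable $t=O(\sqrt n\log n)$ allows a union bound over all $g,Z,Z'$. So with probability at least $1-e^{-2n}$, for all of them and all $L$,

$$|\langle ZNZ'^T,L\rangle|\le\lambda g\Big(\sqrt{pn/g}\,\|L\|_*+\sqrt n\,\|L\|_F\Big). \tag{3}$$

The bound extends to $Z,Z'$ in the convex hull of $\mathcal Z_g$.

Now let $U\in\mathcal S_g$. Put each row into one of $g$ classes, independently and uniformly. Let $U_s$ equal $gU$ on the rows of class $s$, and zero elsewhere. A column sum of $U_s$ is a sum of independent $[0,1]$-valued variables with total mean at most 1. It exceeds $\ell$ with probability at most $e^{e-1-\ell}\le6n^{-3}$. We can therefore fix a partition for which all these column sums are at most $\ell$.

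Each $U_s$ then has entries in $[0,1]$, row sums at most $g$, and column sums at most $\ell$. These constraints are totally unimodular, so $U_s$ lies in the convex hull of $\mathcal Z_g$. We have $U=\frac1g\sum_sU_s$, and in the same way $V^T=\frac1g\sum_{s'}V_{s'}$.

The two partitions cut $L$ into $g^2$ blocks $L_{ss'}$, and $U_sNV_{s'}^T$ is supported on block $(s,s')$. Thus

$$\langle UNV,L\rangle=g^{-2}\sum_{s,s'}\langle U_sNV_{s'}^T,L_{ss'}\rangle.$$

By Cauchy–Schwarz, $\sum\|L_{ss'}\|_F\le g\|L\|_F$. Also $\sum\|L_{ss'}\|_*\le g\|L\|_*$. Indeed, for $L=xy^T$ the left side is $(\sum_s\|x_s\|)(\sum_{s'}\|y_{s'}\|)\le g\|x\|\|y\|$, and the general case follows from the singular value decomposition. Applying (3) to each block completes the proof. ∎

**Lemma 3.** *With probability at least $1-e^{-2n}$ the following hold.*

*(a) For all doubly stochastic $K,K'$,*

$$\Big|\langle A,KAK'\rangle-\langle P,KPK'\rangle-\sum_{i,j}K_{ii}K'_{jj}N_{ij}^2\Big|\le\lambda pn^{3/2}.$$

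*(b) For all $a,b\in[0,1]^n$ we have $|\sum_{i,j}a_ib_jN_{ij}P_{ij}|\le\lambda pn^{3/2}$.*

*(c) $|\sum_{i,j}N_{ij}|\le2n^{3/2}$.*

*Proof.* The expression inside the absolute value in (a) is bilinear in $K$ and $K'$. By Birkhoff's theorem we may take both to be permutation matrices. They induce a permutation $\phi$ of the cells, whose fixed cells are those with $K_{ii}K'_{jj}=1$. The expression equals

$$\sum_cN_c\big(P_{\phi(c)}+P_{\phi^{-1}(c)}\big)+\sum_{c:\,\phi(c)\ne c}N_cN_{\phi(c)}.$$

Color the non-fixed cells with three colors so that $c$ and $\phi(c)$ always differ. For cells $c$ of one color, the pairs $\{c,\phi(c)\}$ are disjoint.

We thus have four sums. Each has at most $n^2$ independent terms of mean zero, absolute value at most 2, and variance at most $4p^2$. By Bernstein's inequality each is $O(pn\sqrt u+u)$ except with probability $2e^{-u}$. Take $u=3n\ln n$ and a union bound over the $(n!)^2$ pairs. Since $n\le pn^{3/2}$, this proves (a), with failure probability at most $8n^{-n}$.

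For (b) it suffices to consider the $4^n$ pairs of 0–1 vectors. Hoeffding's inequality then gives both (b) and (c), each with failure probability at most $2e^{-8n}$. ∎

From now on we assume the conclusions of Lemmas 2 and 3. They remain true when $A$ and $P$ are transposed. Set

$$D=432\lceil\log n\rceil^2,\qquad \Delta=pn^{3/2}+9p^{3/2}n\sqrt k\,(1+\ln n).$$

Note that $\Delta\ge n$. Lemma 2 and the definition of $\mathcal L_g$ give

$$|\langle UNV,L\rangle|\le\lambda\sqrt D\,\Delta\qquad\text{for }U,V\in\mathcal S_h,\ L\in\mathcal L_g,\ g\le Dh. \tag{4}$$

The right side does not depend on the scale. The radius $\rho_g$ grows like $\sqrt g$, and averaging reduces the noise by a factor $\sqrt h$.

### 3.3 Fitting One Level

Suppose we already have groupings $S,T\in\mathcal W_h$ of the rows and columns. We would like to minimize the convex function

$$f(W,L)=\|S(P-WP-L)T\|_F^2$$

over $\mathcal W_g\times\mathcal L_g$. It matters that the new grouping $W$ stands next to $P$, inside $S$. Lemma 1 then supplies a good solution whatever $S$ and $T$ are, so mistakes at earlier levels are not amplified.

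Substituting $A$ for $P$ introduces a bias, caused by the squares $N_{ij}^2$. We correct it with a preliminary estimate $X$ of $P$. Put $K=(S-SW)^T(S-SW)$ and $K'=TT^T$, and define

$$\hat f(W,L)=\|S(A-WA-L)T\|_F^2-\sum_{i,j}K_{ii}K'_{jj}(A_{ij}-X_{ij})^2.$$

The quality of the correction is measured by

$$\beta(X)=\max_{a,b\in[0,1]^n}\Big|\sum_{i,j}a_ib_j\big((A_{ij}-X_{ij})^2-N_{ij}^2\big)\Big|.$$

The function $\hat f$ is quadratic but need not be convex. The next lemma shows that an approximate stationary point is good enough.

**Lemma 4.** *Let $\hat f$ be a quadratic function with $|\hat f|\le M$ on a compact convex set $\mathcal D$, where $M\ge1$. Starting from any point of $\mathcal D$, and using $O(M^2)$ linear minimizations over $\mathcal D$ with additive accuracy $1/2$, one can find $x\in\mathcal D$ with the following property. If $f$ is a convex quadratic function, $c$ is a constant, and $|\hat f-f-c|\le\eta$ on $\mathcal D$, then*

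$$f(x)\le\min_{\mathcal D}f+8\eta+1.$$

*Proof.* If $q(s)=q_0+q_1s+q_2s^2$, then

$$q_1=-3q(0)+4q(\tfrac12)-q(1),\qquad q_2=2q(0)-4q(\tfrac12)+2q(1).$$

So $|q_1|$ and $|q_2|$ are at most $8\max_{[0,1]}|q|$.

We use the Frank–Wolfe method [8]. At the current point $x$, find $y\in\mathcal D$ minimizing $\langle\nabla\hat f(x),y-x\rangle$ to within $1/2$. If the value is at most $-1/2$, move to $x+(y-x)/(32M)$ and repeat. By the bound on $q_2$, each move lowers $\hat f$ by at least $1/(128M)$. The process therefore stops within $256M^2$ moves.

At that point $\langle\nabla\hat f(x),y-x\rangle\ge-1$ for every $y\in\mathcal D$. Apply the bound on $q_1$ to $\hat f-f-c$ on the segment from $x$ to $y$. By convexity,

$$f(y)-f(x)\ge\langle\nabla f(x),y-x\rangle\ge-1-8\eta.\qquad∎$$

Let $\mathrm{Fit}(A,X,S,T,g)$ be the pair $(W,L)$ that this procedure returns for $\mathcal D=\mathcal W_g\times\mathcal L_g$, starting from $(J/n,0)$. Linear minimization over $\mathcal W_g$ is a linear program. Over $\mathcal L_g$, a singular value decomposition reduces it to linear minimization over the intersection of an $\ell_1$ ball and an $\ell_2$ ball. Our estimates will satisfy $\|X\|_F=O(n\log n)$, so $M=O(n^2\log^2n)$ and Fit runs in polynomial time.

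Write $\varepsilon=\min_{Q\in\mathcal T_k(p)}\|P-Q\|_F$.

**Lemma 5.** *Let $S,T\in\mathcal W_h$ and $D\le g\le Dh$. The output of $\mathrm{Fit}(A,X,S,T,g)$ satisfies*

$$\|S(P-WP-L)T\|_F^2\le\varepsilon^2+65\lambda\sqrt D\,\Delta+24\beta(X)/D.$$

*Proof.* Let $Q$ attain $\varepsilon$, and take $\Pi$ from Lemma 1. Doubly stochastic matrices have spectral norm 1, so

$$f(\Pi,Q-\Pi Q)\le\|(I-\Pi)(P-Q)\|_F^2\le\varepsilon^2.$$

For any feasible $(W,L)$, expanding the squares gives $\hat f-f=E_1+E_2+E_3$, where

$$E_1=\langle A,KAK'\rangle-\langle P,KPK'\rangle-\sum_{i,j}K_{ii}K'_{jj}N_{ij}^2,$$

$$E_2=-2\big\langle(S^TS-S^TSW)\,N\,TT^T,\ L\big\rangle,$$

$$E_3=-\sum_{i,j}K_{ii}K'_{jj}\big((A_{ij}-X_{ij})^2-N_{ij}^2\big).$$

The matrix $K'$ is doubly stochastic, and

$$K=S^TS-S^TSW-W^TS^TS+W^TS^TSW$$

is a signed sum of four doubly stochastic matrices. Lemma 3(a) gives $|E_1|\le4\lambda\Delta$. The matrices $S^TS$, $S^TSW$ and $TT^T$ lie in $\mathcal W_h$, so (4) gives $|E_2|\le4\lambda\sqrt D\Delta$.

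In $E_3$, the term $S^TS$ contributes a constant $c$ that does not depend on $(W,L)$. The other three matrices lie in $\mathcal W_g$, so their diagonal entries are at most $1/D$. Each contributes at most $\beta(X)/D$ in absolute value.

Thus Lemma 4 applies with $\eta=8\lambda\sqrt D\Delta+3\beta(X)/D$, and the claim follows. ∎

### 3.4 Fitting All Levels

Let $m=\lceil\log_Dn\rceil$ and $g_t=\min(D^t,n)$ for $0\le t\le m$. A *sweep* turns an estimate $X$ into a new estimate $X'$ as follows.

1. Set $S_0=T_0=I$.
2. For $t=1,\dots,m$:
   - *Rows.* Let $(W_t,L_t)=\mathrm{Fit}(A,X,S_{t-1},T_{t-1},g_t)$, and set $S_t=S_{t-1}W_t$.
   - *Columns.* Let $(V_t^T,L_t'^T)=\mathrm{Fit}(A^T,X^T,T_{t-1}^T,S_t^T,g_t)$, and set $T_t=V_tT_{t-1}$.
3. Let $\mu$ be the smaller of $p$ and the mean entry of $A$. Return

$$X'=\mu J+\sum_{t=1}^m\big(S_{t-1}L_tT_{t-1}+S_tL_t'T_{t-1}\big). \tag{5}$$

The algorithm starts from $X=0$, performs $\lceil2\log n\rceil$ sweeps, and clips the entries of the last estimate to $[0,p]$. If $p<n^{-1/2}$, it simply returns zero.

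**Theorem 1.** *The algorithm is deterministic and runs in polynomial time. If $A$ has independent 0–1 entries with means $P\in[0,p]^{n\times n}$, then with probability at least $1-e^{-n}$ its output satisfies*

$$\|X-P\|_F^2\le O(\log^2n)\min_{Q\in\mathcal T_k(p)}\|P-Q\|_F^2+O(\log^6n)\big(pn^{3/2}+p^{3/2}n\sqrt k\big).$$

*Proof.* We may assume $p\ge n^{-1/2}$. There are $O(\log^2n)$ calls to Fit, and (5) gives $\|X'\|_F\le(2m+1)n$. So the running time is polynomial. Lemmas 2 and 3 hold together with the stated probability.

Consider one sweep. We have $S_t,T_t\in\mathcal W_{g_t}$, so Lemma 5 applies to both calls at level $t$, with $h=g_{t-1}$. Also $S_m=T_m=J/n$, so $S_mPT_m=\bar PJ$, where $\bar P$ is the mean entry of $P$. Telescoping gives

$$P=\bar PJ+\sum_{t=1}^m\big(S_{t-1}(P-W_tP)T_{t-1}+S_t(P-PV_t)T_{t-1}\big).$$

Compare this with (5) term by term. Lemma 3(c) gives $\|(\mu-\bar P)J\|_F^2\le4n\le4\Delta$, and Lemma 5 bounds the other $2m$ differences. By the triangle inequality and $24(2m+1)^2\le D/2$,

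$$\|X'-P\|_F^2\le9m^2\big(\varepsilon^2+65\lambda\sqrt D\Delta\big)+\beta(X)/2. \tag{6}$$

Next we bound $\beta(X')$. Entrywise,

$$(A-X')^2-N^2=(P-X')^2+2NP-2NX'.$$

Each of the $2m+1$ terms of (5) has the form $SLT$ with $S,T\in\mathcal W_h$, $L\in\mathcal L_g$ and $g\le Dh$. For $\mu J$, take $S=T=J/n$ and $L=\mu J\in\mathcal L_n$. For $a,b\in[0,1]^n$ we have

$$\sum_{i,j}a_ib_jN_{ij}(SLT)_{ij}=\big\langle S^T\operatorname{diag}(a)\,N\,\operatorname{diag}(b)T^T,\ L\big\rangle.$$

The factors on the two sides of $N$ lie in $\mathcal S_h$, so (4) applies. Together with Lemma 3(b), this yields

$$\beta(X')\le\|X'-P\|_F^2+2\lambda\Delta+2(2m+1)\lambda\sqrt D\Delta. \tag{7}$$

By (6) and (7), both $\|X'-P\|_F^2$ and $\beta(X')$ are at most $\beta(X)/2+E$, where

$$E=O(\varepsilon^2\log^2n+\Delta\log^5n).$$

Initially $\beta(0)\le n^2$. After $\lceil2\log n\rceil$ sweeps the error is therefore at most $2E+1$. Clipping cannot increase it. ∎

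The dependence on $p$ lets us handle missing data.

**Corollary 1.** *Let the data be generated from $Q\in\mathcal T_k(1)$, and let each cell be revealed independently with probability $s/n^2$, where $k$ and $s$ are known. In polynomial time one can compute $\hat Q$ such that, with probability at least $1-e^{-n}$,*

$$n^{-2}\|\hat Q-Q\|_F^2\le O(\log^6n)\Big(n^{3/2}/s+\sqrt{k/s}\Big).$$

*Proof.* Put $p=s/n^2$ and fill the hidden cells with zeros. The resulting entries are independent, with means $pQ\in\mathcal T_k(p)$. Apply Theorem 1 and return $X/p$. ∎

For $2\le k\le n^2$, no estimator has vanishing mean squared error when $s=o(k)$, even if it knows the order. To see this, cut the matrix into a grid of $\Theta(k)$ nearly equal rectangles, and give each a random probability in $\{0,1\}$. Almost all of them contain no revealed cell.

## 4 Lower Bounds

We now show that the term $n^{3/2}$ in Theorem 1 is needed when $p=1$. We rely on the *planted clique conjecture* in the following form. For every fixed $0<\alpha<1/2$, no randomized polynomial-time test distinguishes $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^\alpha\rceil$ random vertices, with both error probabilities tending to zero.

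**Theorem 2.** *Assume the planted clique conjecture. Fix $\delta>0$, and let $k=k(n)\ge2$ be computable in time polynomial in $n$. No randomized polynomial-time algorithm satisfies*

$$\mathbb E\|X-P\|_F^2\le n^{-\delta}\min(kn,n^{3/2})$$

*for all large $n$ and all $P\in\mathcal T_k(1)$.*

*Proof.* Suppose such an algorithm exists, with $\delta<1$. Let

$$\kappa=\lceil n^{1/2-\delta/3}\rceil,\qquad q=\min\big(k-1,\lfloor n/(2\kappa)\rfloor\big).$$

We detect a clique of size $\kappa$ by hiding it among $q-1$ tiles of our own.

Let $B$ be the adjacency matrix between two fixed disjoint sets of $\lfloor n/2\rfloor$ vertices. For every pair of integers $s,s'\in[\kappa/3,\kappa]$, do the following.

1. Extend $B$ to an $n\times n$ matrix with fair random bits.
2. Set to 1 the cells of $q-1$ rectangles of size $s\times s'$. These use only new rows and new columns, and no two share a row or a column.
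3. Permute the rows and columns uniformly at random, run the estimator, and undo the permutations.
4. For each row $i$ of $B$, let $Y_i$ be the set of columns $j$ of $B$ with $X_{ij}>3/4$.

Report a clique if, in some run, some $Y_i$ has at least $\kappa/4$ elements and at least $\kappa/4$ rows of $B$ have ones in at least 90% of the columns of $Y_i$.

A report exhibits an $x\times y$ submatrix of $B$ with $x,y\ge\kappa/4$ and density at least $0.9$. Without a planted clique, Hoeffding's inequality bounds the probability of this by $\sum_{x,y\ge\kappa/4}n^{x+y}e^{-0.32xy}=o(1)$.

Now suppose a clique is planted. With probability $1-o(1)$ it has at least $\kappa/3$ vertices in each of the two sets. Condition on these two numbers, and consider the run in which $s$ and $s'$ equal them. The estimator sees independent bits with probability 1 on $q$ rectangles and $1/2$ elsewhere, so $P\in\mathcal T_k(1)$.

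After the permutation, the rectangles form a uniformly random sequence of $s\times s'$ rectangles with disjoint rows and disjoint columns. The matrix $P$ does not depend on the order of this sequence. By symmetry, the expected error in the $s$ rows of the clique is at most

$$n^{-\delta}\min(kn,n^{3/2})/q\le4n^{1-\delta}=o(\kappa^2).$$

By Markov's inequality, with probability $1-o(1)$ these rows contain $o(\kappa^2)$ cells whose estimate is off by $1/4$ or more. One of the rows, say $i$, contains $o(\kappa)$ such cells. Then $Y_i$ differs from the set of clique columns in $o(\kappa)$ elements. All $s$ clique rows pass the 90% test, and a clique is reported. This contradicts the conjecture. ∎

For $2\le k\le n$, Theorem 2 is matched by (2) when $k\le\sqrt n$ and by Theorem 1 otherwise. (The bound of Theorem 1 also holds in expectation, because the output is clipped.) In the second range, choosing a better rank does not rescue the spectral estimate.

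**Proposition 1.** *Let $n=b^3$, where $b$ is a power of two. There is $P\in\mathcal T_n(1)$ such that, with probability $1-o(1)$, $\|A_r-P\|_F^2=\Omega(n^{5/3})$ for all $r$.*

*Proof.* Take a $b\times b$ Hadamard matrix, and replace each entry by a constant $b\times b$ block. Let $H$ be the $n\times n$ matrix with $b/2$ copies of the result along its diagonal and zeros elsewhere. Put $P=J/2+H/10$. This uses $n/2+1$ tiles.

The matrix $H$ has $b^2/2$ nonzero singular values, all equal to $\sqrt n$. Since $J$ has rank one, Weyl's inequalities give $\sigma_j(P)=\sqrt n/10$ for $2\le j<b^2/2$. If $r\le b^2/4$, the Eckart–Young theorem shows that the error is $\Omega(b^2n)$.

Let $r>b^2/4$. We have $\|A-J/2\|_F^2=n^2/4$, and $\|A-J/2\|=O(\sqrt n)$ with probability $1-o(1)$. As $b^2=o(n)$, these facts force $\sigma_{b^2}(A-J/2)\ge\sqrt n/3$. Hence $\sigma_j(A_r)\ge\sqrt n/3$ for $j\le b^2/4$. Mirsky's inequality now gives

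$$\|A_r-P\|_F^2\ge\sum_j\big(\sigma_j(A_r)-\sigma_j(P)\big)^2=\Omega(b^2n).$$

Finally, $b^2n=n^{5/3}$. ∎

## 5 Related Work

The tile model and the question of hidden orders come from [10], whose ordering method builds on spectral seriation [1]. Tatti and Vreeken [19] find an optimal single subtile in ordered data and grow hierarchies greedily. For known orders, Chatterjee and Goswami [5] attain error $O(k\log n)$ on partitions into $k$ rectangles in Gaussian noise. Nested rectangles under a vertex order also appear in graph theory, as signed tree models [2, 3]. The sparse case there is $k=O(n)$.

For unknown orders, the standard efficient estimator is singular value thresholding [4, 21]. Hard thresholding is covered by Proposition 1. Neighborhood methods estimate distances between rows and average similar ones [17, 22]. They also meet an error term of order $n^{3/2}$, but their analyses need every row to have many close neighbors. Faster rates are known for monotone matrices [16] and Monge matrices [12]. General hierarchies satisfy none of these assumptions. We know of no earlier polynomial-time bound of order $\tilde O(n^{3/2})$ for $n$ arbitrary orderable tiles.

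Several ingredients of our method have precedents.

- Smoothing rows and columns at several scales is the idea behind the tensor Haar approximations of Gavish and Coifman [9].
- Combining row and column neighbors so that only a mixed difference remains underlies doubly robust nearest neighbors [6].
- Doubly stochastic relaxations have been used for seriation [7].
- Loh and Wainwright [13] showed that a bias-corrected quadratic loss can be optimized to statistical accuracy even though it is not convex.

What we add is the nuclear-norm criterion of Lemma 1, which separates the row problem from the column problem, and the nested fitting that makes this criterion usable in noise.

On the side of hardness, Luo and Gao [14] prove a lower bound for low-degree polynomial estimators of block models with $k$ communities. In our normalization it is of order $kn$ for $k\le\sqrt n$, up to factors depending on the degree. The rate in Theorem 2 is thus the one their work predicts. Planted clique reductions for submatrix and community problems are developed in [11, 15], and ours is a simple member of that family. Our main contribution is the matching algorithm for $\sqrt n<k\le n$.

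## 6 Concluding Remarks

We have shown that any orderable hierarchy of at most $n$ tiles can be estimated in polynomial time with error $\tilde O(n^{3/2})$. Under the planted clique conjecture, the optimal exponent is now known throughout this range. Up to $\sqrt n$ tiles, an efficient algorithm gains essentially nothing in the worst case from the existence of a good order. From $\sqrt n$ to $n$ tiles, the order keeps the error from growing further, although the algorithm never finds it.

Some questions remain open. For $k>n$ and $p=1$ our upper bound is $\tilde O(n\sqrt k)$, and we do not know whether $\tilde O(n^{3/2}+k)$ is attainable. We have not proved that the dependence on $p$ is optimal. Finally, our running time is a polynomial of high degree, and a practical version would need a faster way to fit one level.
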